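# Over-Complete $L_p$-Nested Models: Which Cascades of Norms Can Imitate Which

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contours of an $L_p$-nested symmetric distribution are generated by a tree of $L_p$-norms. Such a model can be enlarged by adding layers to the tree, or by feeding it with more linear filters than the data has dimensions. We determine when filters can replace layers. Fix two sequences $\mathbf p$ and $\mathbf q$ of layer exponents in $(0,\infty]$, where $\mathbf p$ has at least one finite entry. A simple order condition then decides between two extremes. If it holds, every cascade of type $\mathbf q$ in $n$ dimensions is reproduced up to any fixed factor $1+\varepsilon$ by a cascade of type $\mathbf p$ on polynomially many filters (quasi-polynomially many if $\mathbf p$ ends in $\infty$). If it fails, then for some $c>0$ and large $n$, reproducing the balanced cascade of type $\mathbf q$ even up to a factor $n^c$ takes $\exp(n^c)$ filters, and is impossible if all entries of $\mathbf p$ are finite. It follows that each additional layer produces contours that no shallower tree with exponents bounded away from zero can imitate efficiently. For exponents of at least one we also give an explicit bound that allows the depth to grow with $n$, and we show how a mismatch of contours affects posteriors. Finally, we classify the reflexive mixed-norm spaces $L_{p_1}(L_{p_2}(\cdots L_{p_d}))$ of all depths up to isomorphism.

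## 1. Introduction

A density of the form $\varrho(\nu(x))$ with a positively homogeneous function $\nu$ separates the shape of its contours from its radial profile (Fernández et al., 1995). The profile is a univariate object and can be made as flexible as one likes. The reach of such a model is therefore set by the contours that are available. Sinz and Bethge (2010) showed that $\nu$ can be any tree of $L_p$-norms without losing the normalization constant or exact sampling. The same functions serve as mixed-norm regularizers and as the pooling stages of independent subspace models.

Sinz and Bethge raise two questions about the architecture of these models. The first is which layers can be pruned. They observe that a layer cancels when its exponent equals that of its parent. The second is whether the trees can be combined with over-complete linear maps. The two questions are linked, because extra filters can do the work of a layer. For instance, an $L_2$-norm is proportional to the average absolute response of many filters, so a sum of $L_2$-norms is nearly a single $L_1$-norm. This leaves open whether deep nesting gives anything that a shallow tree on enough filters does not.

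We answer this for every pair of layered architectures whose imitating member has at least one finite exponent. Apart from the cancellation of equal exponents, there turn out to be only two ways of saving a layer. One can remove an $L_2$-layer at the bottom, and one can remove a layer whose exponent is larger than the one above it and smaller than the one below it. Any simplification that does not follow from these rules costs $\exp(n^c)$ filters, even if the filters are arbitrary and a polynomially large error is accepted.

The two rules have classical sources. One is the embedding of Euclidean spaces into $L_p$ (Figiel et al., 1977). The other is the embedding by stable random variables (Bretagnolle et al., 1966), whose max-stable form is also used in nearest neighbor search (see Andoni et al., 2017). Our main contribution is the proof that the rules are complete. The closest earlier results we know concern one or two layers. Raynaud (1985) studied which $\ell_r$ embed into $L_p(L_q)$. Kwapień and Schütt (1989) proved an inequality which shows that $\ell_q^m(\ell_p^m)$ with $q>p\ge1$ needs polynomial distortion in $L_1$, and Naor and Schechtman (2016) gave a metric version of it. Cembranos and Mendoza (2011) classified the spaces $\ell_q(\ell_p)$ up to isomorphism, and Ansorena and Bello (2024) did so for $L_q(L_p)$. We extend the latter classification to all depths in the reflexive range.

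Depth hierarchies are known for other models, such as monotone threshold circuits (Håstad and Goldmann, 1991) and rectifier networks (Telgarsky, 2016; Safran, 2026). Hertrich and Stargalla (2026) prove size bounds for exact computation with sums and maxima. These results do not address the approximation of a norm within a large factor, where shallow cascades can be very strong. Andoni et al. (2017) showed that a fixed number of pooling layers of polynomial size approximates every norm that is invariant under permutations and sign changes.

Section 2 sets up the notation and the order condition. Section 3 states the classification and its extension to irregular trees, and Section 4 treats trees of unbounded depth. Section 5 gives consequences for Bayesian inference and generative models, and Section 6 for mixed-norm Lebesgue spaces. The longer proofs are collected in the appendices.

## 2. Models, Words and Distortion

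An *$L_p$-nested function* $g$ on $\mathbb R^N$ is given by a rooted tree with $N$ leaves. The leaves carry the values $|y_1|,\dots,|y_N|$. Each inner node has an exponent $p\in(0,\infty]$ and takes the $L_p$-norm of the values of its children. We speak of norms also for $p<1$, and we allow nodes with a single child.

The *word* of a leaf lists the exponents on the path from the root to that leaf. The *depth* of $g$ is the length of its longest word. We say that $g$ has *type* $\mathbf p=(p_1,\dots,p_d)$ if all its words equal $\mathbf p$. A *descent* of a word is a position with $p_i>p_{i+1}$.

**Definition 1 (Model and Distortion).** Let $f$ be an $L_p$-nested function on $\mathbb R^n$. A *model* for $f$ consists of an $L_p$-nested function $g$ on $\mathbb R^N$ and a matrix $W\in\mathbb R^{N\times n}$ of rank $n$, whose rows are the *filters*. Its *distortion* is the least $D$ such that, after multiplying $W$ by a suitable constant,
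$$f(x)\le g(Wx)\le D f(x)\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$
The words, depth and type of the model are those of $g$.

| Symbol | Meaning |
|---|---|
| $n$, $N$, $D$ | Dimension, number of filters, distortion |
| $f_{\mathbf q,m}$ | Function of type $\mathbf q=(q_1,\dots,q_k)$ on the complete $m$-ary tree, so that $n=m^k$ |
| $(\mathbf p,2)$ | The word $\mathbf p$ followed by the letter $2$ |
| $\Lambda$ | $\min\{\max(2,P),\,2\log 2N\}$, where $P$ is the largest exponent of $g$ |

*Table 1: Notation.*

**Example 1.** Let $\xi_1,\dots,\xi_n$ be independent with $\Pr(\xi_j\le t)=\exp(-t^{-3})$. Then $\max_j\xi_j|x_j|$ has the law of $\|x\|_3\,\xi_1$. An average of such weighted maxima is therefore nearly proportional to $\|x\|_3$. In this way a model of type $(1,\infty)$ imitates an exponent that it does not contain.

The example suggests that an ascent from $p_i$ to $p_{i+1}$ makes all intermediate exponents available, in increasing order. The next definition records this, and grants nothing for a descent.

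**Definition 2 (Subordinate Words).** For $\mathbf p=(p_1,\dots,p_d)$ put $J_i=[p_i,\max(p_i,p_{i+1})]$ for $i<d$, and $J_d=\{p_d\}$. We write $\mathbf q\preceq\mathbf p$ if $\mathbf q$ can be cut into $d$ consecutive, possibly empty pieces such that the $i$th piece is nondecreasing and has all its letters in $J_i$.

**Example 2.** The word $(1,5,2)$ has $J_1=[1,5]$, $J_2=\{5\}$ and $J_3=\{2\}$. Thus $(\frac32,3,4,2)\preceq(1,5,2)$. In contrast, $(4,3)\not\preceq(1,5,2)$, although both of its letters are available and both words have one descent.

## 3. Classification of Over-Complete Models

Linear filters act like one more layer with exponent $2$. The relevant comparison is therefore between $\mathbf q$ and $(\mathbf p,2)$.

**Theorem 1 (Classification).** *Let $\mathbf p=(p_1,\dots,p_d)$ and $\mathbf q$ be words over $(0,\infty]$, and let at least one $p_i$ be finite. There are constants $C,c>0$, depending only on the two words, for which the following holds.*

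*(i) Suppose that $\mathbf q\preceq(\mathbf p,2)$. For $n\ge2$ and $0<\varepsilon\le\frac12$, every function of type $\mathbf q$ on $\mathbb R^n$ has a model of type $\mathbf p$ with $D\le1+\varepsilon$ and*
$$N\le (n/\varepsilon)^C\quad\text{if }p_d<\infty,\qquad N\le\exp\!\big(C\varepsilon^{-1}\log^2(n/\varepsilon)\big)\quad\text{if }p_d=\infty .$$

*(ii) Suppose that $\mathbf q\not\preceq(\mathbf p,2)$. For all large $m$, every model of type $\mathbf p$ for $f_{\mathbf q,m}$ satisfies*
$$D\log N\ge n^c .$$
*If all $p_i$ are finite, then $D\ge n^c$ for every $N$.*

*Proof.* Part (i) is proved in Appendix A. Part (ii) follows from Proposition 1 below with $\mathcal P=\{\mathbf p\}$, after decreasing $c$. Indeed, $\Lambda\le4\log N$, and $\Lambda$ is bounded if all $p_i$ are finite. ∎

In an $L_p$-nested function, the nodes of one layer may have different exponents and the branches may have different lengths. The lower bound allows for this. It shows that branches which fail individually cannot succeed together.

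**Proposition 1 (Irregular Trees).** *Fix a word $\mathbf q$, a depth $d$ and $\tau>0$. Let $\mathcal P$ be a closed subset of the disjoint union of the sets $[\tau,\infty]^j$, $1\le j\le d$. Assume that $\mathbf q\not\preceq(\mathbf p,2)$ for all $\mathbf p\in\mathcal P$. Then there is $c>0$ such that, for all large $m$, every model for $f_{\mathbf q,m}$ with all its words in $\mathcal P$ satisfies $D\Lambda\ge n^c$.*

*Proof.* See Appendices B and C. ∎

The proof evaluates both functions on random subtrees in which each level is thinned at its own rate. Thinning level $i$ by a factor $t$ divides $f_{\mathbf q,m}$ by about $t^{1/q_i}$, and a good model must respond in the same way. A one-sided form of this property passes from a node of the model to one of its children. Following it along a single path, we find that each step can account only for a piece of $\mathbf q$ of the kind allowed in Definition 2.

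**Corollary 1 (Every Layer Matters).** *Let $q_1>\dots>q_{d+1}$ with $q_{d+1}\ne2$, and let $\tau>0$. There is $c>0$ such that, for large $m$, every model for $f_{\mathbf q,m}$ of depth at most $d$ with exponents in $[\tau,\infty]$ satisfies $D\log N\ge n^c$.*

*Proof.* A nondecreasing piece of $\mathbf q$ has at most one letter. For $\mathbf p$ of length at most $d$, the word $(\mathbf p,2)$ offers at most $d+1$ pieces, and the last one admits only the letter $2$. So Proposition 1 applies with $\mathcal P$ equal to the whole union. ∎

**Example 3.** A mixed norm of type $(1,\frac32,2)$ is approximated by one $L_1$-norm on polynomially many filters. No single exponent can do this for the types $(2,1)$ or $(1,\infty)$. Every increasing word with letters in $[1,5]$, however long, is covered by the two layers $(1,5)$. By Example 2, those two layers cannot approximate the type $(4,3)$ with any number of filters.

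## 4. Trees of Unbounded Depth

The constant in Proposition 1 comes from a compactness argument, and the depth is fixed. When the model simply has too few descents, both limitations can be removed.

**Proposition 2 (Counting Descents).** *Let $\mathbf q=(a_1,b_1,\dots,a_k,b_k)$ with $1\le b_i<a_i\le\infty$, and put $\gamma=\min_i(1/b_i-1/a_i)$. Consider a model for $f_{\mathbf q,m}$ of any depth with exponents in $[1,\infty]$. If $(\mathbf p,2)$ has fewer than $k$ descents for each of its words $\mathbf p$, then*
$$D\ \ge\ \frac{m^\gamma}{44\,k^2\,(\log 2N)^{3/2}} .$$

*Proof.* See Appendix D. ∎

**Example 4.** Let $\mathbf q=(\infty,1,\dots,\infty,1)$ consist of $k\ge2$ pairs. For fixed $k$ and $D$, a model with one pair fewer needs $\log N$ at least of order $m^{2/3}$. A power of $m$ is the right scale. A sum of $m$ maxima of $m$ terms is a maximum of $m^m$ sums, so $m^mn$ filters remove one pair exactly. The depth may also grow with $n$. If $k\le\log n/(8\log\log n)$, then $m\ge(\log n)^4$, and bounded distortion with fewer than $k$ descents still requires superpolynomially many filters.

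## 5. Bayesian Inference and Generative Models

Distortion measures whether two priors can be exchanged in linear inverse problems. After a noise-free measurement that confines $x$ to a linear subspace $E$, the posterior is the normalized restriction of the prior density to $E$. We assume that these restrictions are normalizable.

**Proposition 3 (Posteriors).** *Let $f$ and $g$ have exponents in $[1,\infty]$, and let $(g,W)$ be a model for $f$ with distortion $D$. Consider priors $\varrho_1(f(x))$ and $\varrho_2(g(Wx))$ with arbitrary profiles. On every subspace, the two posterior laws of the direction of $x$ have total variation distance at most $1-D^{-n}$. On some plane their distance is at least $1-4/\sqrt D$.*

*Proof.* Put $\nu(x)=g(Wx)$. By polar coordinates, the two laws on a subspace of dimension $j$ have densities proportional to $f^{-j}$ and $\nu^{-j}$, whatever the profiles. The first claim follows from (1).

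For the second, let $E$ be a plane containing a maximizer and a minimizer of $\nu/f$. Every planar norm is within a factor $\sqrt2$ of a Euclidean one (John's theorem). So $E$ has coordinates in which $\|x\|_2\le f\le\sqrt2\|x\|_2$ and $\nu_0\le\nu\le\sqrt2\nu_0$, where $\nu_0$ is proportional to $(x_1^2+R^2x_2^2)^{1/2}$ and $R\ge\max(1,D/2)$. Each directional density is at most twice that of the corresponding ellipse. Hence the cone $|x_2|\le R^{-1/2}|x_1|$ has probability at most $\frac4\pi R^{-1/2}$ under the first law, and so has its complement under the second. The distance is at least $1-\frac8\pi R^{-1/2}\ge1-4/\sqrt D$. ∎

Thus no choice of radial distribution compensates for a large distortion.

In a generative over-complete model the nested prior is placed on hidden factors $y$, and $x=Ay$ with $A\in\mathbb R^{n\times N}$ of rank $n$. The penalty that this induces on $x$ is $\nu(x)=\min\{g(y):Ay=x\}$.

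**Corollary 2 (Generative Models).** *Let $\mathbf p,\mathbf q$ have letters in $[1,\infty]$, and let $\mathbf p',\mathbf q'$ be the words of conjugate exponents. Theorem 1 holds for the penalties $\nu$ in place of $g(Wx)$, provided that all its conditions are imposed on $\mathbf p',\mathbf q'$ in place of $\mathbf p,\mathbf q$.*

*Proof.* The dual norm of $\nu$ is $g^*(A^\top\cdot)$. The dual of an $L_p$-nested norm has the same tree and conjugate exponents, and duality preserves distortion. ∎

Filters therefore compress increasing runs of exponents, while hidden factors compress decreasing runs.

## 6. Relations to Mixed-Norm Lebesgue Spaces

Write $L_{\mathbf p}=L_{p_1}(L_{p_2}(\cdots L_{p_d}))$ for the real mixed-norm space on $[0,1]^d$. Its dual is $L_{\mathbf p'}$ when all letters lie in $(1,\infty)$ (Benedek and Panzone, 1961). Applying Theorem 1 to a space and to its dual recovers the whole word. For two layers the following result is due to Ansorena and Bello (2024), who also cover the exponents $1$ and $\infty$.

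**Corollary 3 (Isomorphic Classification).** *Let $\mathbf p$ and $\mathbf q$ be words of any lengths over $(1,\infty)$. Then $L_{\mathbf p}$ and $L_{\mathbf q}$ are isomorphic if and only if $(\mathbf p,2)$ and $(\mathbf q,2)$ coincide after equal adjacent letters have been merged.*

*Proof.* Sufficiency follows from the standard isomorphisms $L_r(L_r(X))\cong L_r(X)$ and $L_r(L_2)\cong L_r$ for $1<r<\infty$ (Ansorena and Bello, 2024, equations (2.9) and (2.10)).

Conversely, let the spaces be isomorphic, and let $\mathbf u,\mathbf v$ be the merged forms of $(\mathbf p,2),(\mathbf q,2)$. The norms $f_{\mathbf q,m}$ embed isometrically into $L_{\mathbf q}$, and hence into $L_{\mathbf p}$ with bounded distortion. Approximating the images of a basis by dyadic step functions gives models of type $\mathbf p$ with bounded distortion. By Theorem 1, $\mathbf q\preceq(\mathbf p,2)$, and hence $\mathbf v\preceq\mathbf u$. By symmetry $\mathbf u\preceq\mathbf v$.

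Let $\mathbf u$ have $t$ maximal increasing runs. Joining the pieces that belong to one run cuts $\mathbf v$ into $t$ nondecreasing pieces, the $j$th of which lies between the endpoints of the $j$th run of $\mathbf u$. So $\mathbf v$ has at most $t$ runs. By symmetry it has exactly $t$, the pieces are its runs, and corresponding runs have the same endpoints. Thus $\mathbf u$ and $\mathbf v$ have the same sequence of local extrema, including the first and last letters, and the same letters along every decreasing stretch. The dual spaces are isomorphic too, and conjugation reverses the order of exponents. The same argument therefore shows that the letters along every increasing stretch agree. ∎

## 7. Conclusion

We determined when one fixed layered $L_p$-nested architecture with a finite exponent can imitate another with the help of over-complete filters. Either a polynomial or quasi-polynomial number of filters gives any fixed accuracy, or $\exp(n^c)$ filters are needed for even a crude approximation. This yields a complete set of pruning rules for layers, and it shows that the flexibility gained by nesting cannot in general be obtained from filters.

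The lower bounds concern contours, and through Proposition 3 worst-case posteriors. We do not claim a separation in total variation or average log-likelihood between the unconditioned densities. That question remains open, as does the best constant $c$ in Theorem 1.

## Appendix A. Removing Layers

The following lemma is a finite form of the two classical embeddings. Products of vectors are taken coordinatewise.

**Lemma 1.** *There is an absolute constant $C$ such that for $0<r<\infty$, $n\ge2$ and $0<\varepsilon\le\frac12$, the following hold with $M\le(n/\varepsilon)^{C(r+1/r)}$ suitable vectors $w_j$ and all $z\in\mathbb R^n$.*

*(a) If $r<q<s\le\infty$, then $\|z\|_q\le\big(\sum_{j\le M}\|w_jz\|_s^r\big)^{1/r}\le(1+\varepsilon)\|z\|_q$.*

*(b) $\|z\|_2\le\big(\sum_{j\le M}|\langle w_j,z\rangle|^r\big)^{1/r}\le(1+\varepsilon)\|z\|_2$.*

*Proof.* For (a), take independent $\xi_j$ such that $\xi_j^s$ is positive stable with Laplace transform $\exp(-t^{q/s})$. If $s=\infty$, take $\Pr(\xi_j\le t)=\exp(-t^{-q})$ instead. In both cases $\|\xi z\|_s$ has the law of $\|z\|_q\xi_1$, and $\mathbb E\xi_1^r<\infty$. Reweight the law of $\xi$ by $\|\xi\|_s^r$ and put $w=\xi/\|\xi\|_s$. On the sphere $\|z\|_q=1$, the function $\chi(z)=n^{r/q}\|wz\|_s^r$ has mean one and is bounded by $B=n$.

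For (b), let $w$ be uniform on the Euclidean sphere and put $\chi(z)=|\langle w,z\rangle|^r/\mathbb E|\langle w,e_1\rangle|^r$. On the sphere $\|z\|_2=1$ it has mean one and is bounded by $B=n^{\max(1,r/2)}$.

Let $\bar r=\min(1,r)$. In both cases the $\bar r$th power of the random norm or seminorm is subadditive. On the respective sphere this gives
$$|\chi(z)-\chi(z')|\le B\max(1,r)\big(\sqrt n\,\|z-z'\|_\infty\big)^{\bar r}.$$
Put $\varepsilon'=\bar r\varepsilon/20$, and choose $\delta$ so that the right side equals $\varepsilon'$ at distance $\delta$. The sphere has a $\delta$-net of size at most $(3/\delta)^n$. By Hoeffding's inequality, some average of $M=O(B^2\varepsilon'^{-2}n\log(3/\delta))$ copies of $\chi$ is within $\varepsilon'$ of one on the net, and hence within $2\varepsilon'$ on the sphere. Taking $r$th roots and rescaling gives the claim. ∎

*Proof of Theorem 1(i).* Let $Q_1,\dots,Q_{d+1}$ be the pieces of $\mathbf q$. By inserting nodes with one child, we regard $f$ as a model of itself of type
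$$(p_1,Q_1,\dots,p_d,Q_d,2,Q_{d+1}).$$
We remove the letters of the pieces one at a time. A letter that equals a neighbor is removed by merging the two layers. Any other letter $q$ has an upper neighbor $r$ and a lower neighbor $s$ with $r<q<s$. Apply Lemma 1(a) to every node of its layer, copying subtrees as needed. The new $r$-nodes merge with their parents and the new $s$-nodes with their children. By homogeneity, the weights can be moved into the filters.

Such a step multiplies the distortion by at most $1+\varepsilon$ and turns $L$ filters into at most $(L/\varepsilon)^{O(1)}$. After a bounded number of steps we have type $(\mathbf p,2)$ and $L\le(n/\varepsilon)^{O(1)}$ filters. If $p_d<\infty$, Lemma 1(b) with $r=p_d$ removes the last layer.

If $p_d=\infty$, let $p_j$ be the last finite letter of $\mathbf p$ and merge the infinite layers below it. Replace their exponent by $s=\max(1,2p_j,\varepsilon^{-1}\log L)$, which costs a factor $L^{1/s}\le e^\varepsilon$. Remove the final $2$ by Lemma 1(b) with $r=s$. This leaves $\exp(O(\varepsilon^{-1}\log^2(n/\varepsilon)))$ filters and a type ending in $(p_j,s)$. Now append $d-j$ layers of single-child nodes with exponent $\infty$, and remove $s$ by Lemma 1(a). The power lost in this step depends only on $p_j$.

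In both cases, dividing $\varepsilon$ by a constant at the outset gives distortion at most $1+\varepsilon$. ∎

## Appendix B. From Filters to Set Functions

An *atom* is a set function $A\mapsto c\,\mathbf 1\{j\in A\}$ with $c\ge0$. A *nested set function* is an atom, or an $L_p$-nested function with exponents in $[1,\infty]$ whose leaves carry atoms. It is the restriction of a monotone seminorm to the indicator vectors $\mathbf 1_A$, so it is monotone and subadditive. A restriction $A\mapsto G(A\cap T)$ is again a nested set function with the same tree and exponents.

We eliminate cancellations inside the filters by the usual square function argument (see Lindenstrauss and Tzafriri, 1979, Section 1.d). For independent uniform signs $\zeta_j$, Khintchine's inequality states that
$$\big(\mathbb E|\langle w,\zeta\rangle|^\tau\big)^{1/\tau}\ge\kappa_\tau\|w\|_2\quad(0<\tau\le1),\qquad \big(\mathbb E|\langle w,\zeta\rangle|^s\big)^{1/s}\le\sqrt s\,\|w\|_2\quad(s\ge2).$$
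Here $\kappa_\tau>0$, and one can take $\kappa_1=2^{-1/2}$ (Szarek, 1976).

**Lemma 2.** *Let a model with filters $w_l$ satisfy (1), and let its exponents be at least $\tau\in(0,1]$. Then $G(A)=g\big((\|w_l\mathbf 1_A\|_2)_{l\le N}\big)^\tau$ is a nested set function with $Nn$ atoms. Its words are $(\mathbf p,2)/\tau$, where $\mathbf p$ runs through the words of $g$, and*
$$\Lambda^{-1/2}f(\mathbf 1_A)\le G(A)^{1/\tau}\le\kappa_\tau^{-1}Df(\mathbf 1_A). \tag{2}$$

*Proof.* The atoms are $|w_{lj}|^\tau\mathbf 1\{j\in A\}$. Put $y=W(\zeta\mathbf 1_A)$ and $\sigma_l=\|w_l\mathbf 1_A\|_2$. Since $f$ ignores signs, $f(\mathbf 1_A)\le g(y)\le Df(\mathbf 1_A)$.

The function $z\mapsto g(z^{1/\tau})^\tau$ is nested with exponents at least one, so it is convex and monotone on the positive orthant. The inequalities of Jensen and Khintchine give $\mathbb Eg(y)^\tau\ge\kappa_\tau^\tau g(\sigma)^\tau$. This proves the right half of (2).

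Next, $g(y)\le g(\sigma)\max_l|y_l|/\sigma_l$, where indices with $\sigma_l=0$ are omitted. The standard subgaussian estimate bounds the mean of this maximum by $\sqrt{2\log2N}$. If $s=\max(2,P)$ is finite, then $z\mapsto g(z^{1/s})^s$ is concave and monotone, so also $\mathbb Eg(y)^s\le(\sqrt s\,g(\sigma))^s$. Hence $\mathbb Eg(y)\le\sqrt\Lambda\,g(\sigma)$, which proves the left half. ∎

**Lemma 3.** *Let $G$ be a nested set function, and let $A_1,\dots,A_J$ be independent random subsets of pairwise disjoint sets, with $G(A_w)\le a$ for some $a>0$. Then $Z=G(\bigcup_wA_w)$ satisfies*
$$\log\mathbb Ee^{\lambda Z/a}\le(e^\lambda-1)\,\mathbb EZ/a\qquad(\lambda\ge0).$$

*Proof.* Boucheron et al. (2000) prove this bound for any nonnegative function $Z$ of independent variables which admits functions $Z_w$, not depending on the $w$th variable, with $0\le Z-Z_w\le a$ and $\sum_w(Z-Z_w)\le Z$. Let $A=\bigcup_wA_w$ and $Z_w=G(A\setminus A_w)$. The first condition follows from monotonicity and subadditivity. The second is the triangle inequality applied to $\sum_w\mathbf 1_{A\setminus A_w}=(J-1)\mathbf 1_A$. ∎

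## Appendix C. The Lower Bound for Bounded Depth

In this appendix, set functions, nodes and exponents are sequences indexed by $m\to\infty$, and we pass to subsequences freely. We write $x\lesssim y$ for $x\le m^{o(1)}y$, and $x\approx y$ if both directions hold. An exponent $r$ is *tame* if $1\le r\lesssim1$ and $1/r$ converges.

### C.1. Random Subtrees and Slopes

The ground set $[m]^k$ is the set of leaves of the complete $m$-ary *data tree*, with levels $0,\dots,k$. This tree is distinct from the tree that defines a nested set function.

Let $\mathcal B$ be the set of rational vectors in $[-\frac14,\frac14]^k$, enumerated as $b^{(1)},b^{(2)},\dots$. Given $b\in\mathcal B$, keep each node of level $i\ge1$ independently with probability $m^{-1/2+b_i}$. For a node $v$, let $X_v$ be the set of leaves below $v$ for which all nodes on the path from $v$, except possibly $v$ itself, are kept. For a leaf, $X_v=\{v\}$. Write $X$ for the set belonging to the root, and put
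$$H_r(G;b)=\big(\mathbb E\,G(X)^r\big)^{1/r}.$$

We say that nonzero nested set functions $G$ have *slope $\alpha\in[0,\infty)^k$ at $r$* if there is a neighborhood of $0$ such that, for each fixed $b\in\mathcal B$ in it,
$$H_r(G;b)\lesssim m^{\langle\alpha,b\rangle}H_r(G;0).$$
This condition is one-sided, like that for a supergradient, which allows it to be inherited.

**Lemma 4 (Passing to a Child).** *Let $r$ be tame. If $G=(\sum_jG_j^r)^{1/r}$ has slope $\alpha$ at $r$, then so has $G_j$ for a suitable $j=j(m)$.*

*Proof.* Discard the zero terms. Let $R_l=H_r(G;b^{(l)})/H_r(G;0)$, and define $R_{j,l}$ likewise for $G_j$. Choose $j$ with probability $H_r(G_j;0)^r/H_r(G;0)^r$. Then $\sum_l2^{-l}(R_{j,l}/R_l)^r$ has mean one. So some $j$ satisfies $R_{j,l}\le2^lR_l$ for all $l$. ∎

To repeat this step we must replace $r$ by the exponent of the chosen child. We first restrict to a subtree of the data tree on which the dependence on $r$ is explicit.

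### C.2. Regular Subtrees

**Lemma 5.** *Let $r$ be tame, and let $G$ be nested set functions normalized by $\max_jG(\{j\})=1$. Along a subsequence there are sets $T\subset[m]^k$ with $H_r(G(\cdot\cap T);0)\approx H_r(G;0)$, real numbers $t_1,\dots,t_k$, and real functions $\varphi_0,\dots,\varphi_k$ on $\mathcal B$, where $\varphi_i$ depends only on $b_{i+1},\dots,b_k$, with the following properties. Put*
$$S_j(b)=\sum_{l\le j}(t_l+b_l),\qquad S_0=0,\qquad\psi_i(b)=\min_{i\le j\le k}S_j(b)-S_i(b).$$
*For each fixed $b\in\mathcal B$, uniformly over the nodes $v$ of level $i$ that have a leaf in $T$:*

*(a) $\Pr(X_v\cap T\ne\emptyset)\approx m^{\psi_i(b)}$.*

*(b) $\varphi_i(b)\ge\varphi_j(b)$ for $j\ge i$, with equality if $S_j(b)=\min_{l\ge i}S_l(b)$.*

*(c) If $s$ is tame and $1/s\to\sigma$, then $\big(\mathbb E\,G(X_v\cap T)^s\big)^{1/s}\approx m^{\sigma\psi_i(b)+\varphi_i(b)}$.*

*Proof.* We construct $T$ by dyadic pigeonholing. Throughout, $X_v$ is intersected with the set of remaining leaves, and nodes without remaining leaves are ignored.

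We have $H_r(G;0)\ge m^{-k/2}$. Delete the leaves with $G(\{j\})<m^{-2k}$, which together contribute at most $m^{-k}$. Every remaining nonempty set now has a value in $[m^{-2k},m^k]$. The same is true of
$$\mu_v(b)=\mathbb E[G(X_v)\mid X_v\ne\emptyset].$$

For $i=k,\dots,1$ in turn, sort the nodes of level $i$ by the dyadic intervals that contain their number of children (if $i<k$) and their values $\mu_v(b^{(l)})$ for $l\le\sqrt{\log m}$. There are at most $(O(\log m))^{1+\sqrt{\log m}}=m^{o(1)}$ classes. By subadditivity and Minkowski's inequality, the leaves under one class retain a fraction $m^{-o(1)}$ of $H_r(G;0)$. Keep only those leaves. This deletes whole subtrees, so the quantities attached to surviving nodes of level $i$ and below do not change.

Let $T$ be the final set. By a diagonal argument, $\log_m\mu_v(b)$ converges to a limit $\varphi_i(b)$ for every $b\in\mathcal B$, uniformly on level $i$. We may also assume that the nodes of level $i-1$ have $m^{1/2+t_i+o(1)}$ children.

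*(a)* The probability of a union of independent events is comparable to the smaller of $1$ and the sum of their probabilities. The exponents thus satisfy $\psi_k=0$ and $\psi_i=\min(0,\,t_{i+1}+b_{i+1}+\psi_{i+1})$. The stated formula solves this recursion.

*(b)* Let $V$ be the set of nodes of level $j$ that have a leaf in $X_v$. Given $V$, the part of $X_v$ below $w\in V$ has the law of $X_w$ conditioned to be nonempty. Monotonicity and subadditivity give
$$\min_w\mu_w\le\mu_v\le\mathbb E\big[\,|V|\;\big|\;X_v\ne\emptyset\big]\max_w\mu_w .$$
By (a), the conditional mean of $|V|$ is $\approx m^{S_j-S_i+\psi_j-\psi_i}$. This exponent vanishes when $j$ is a minimizer.

*(c)* In view of (a), it suffices to show for every sequence $1\le s\lesssim1$ that
$$\mathbb E[G(X_v)^s\mid X_v\neq\emptyset]^{1/s}\approx m^{\varphi_i}. \tag{3}$$
The lower bound is Jensen's inequality. We prove the upper bound by downward induction on $i$, using a truncation in the manner of Hoffmann-Jørgensen (1974). The case $i=k$ is trivial.

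Let $A_w$ be the independent parts of $X_v$ below the children $w$ of $v$. Put $Y=\max_wG(A_w)$, $u=s\log^2m$ and $a=e\,(\mathbb EY^u)^{1/u}$. The induction hypothesis for the sequence $u$, together with (b), gives
$$a\lesssim m^{1/u}m^{\varphi_{i+1}}\lesssim m^{\varphi_i}.$$
Also $\Pr(Y>a)\le e^{-u}$. Let $Z$ be the value of $G$ on the union of those $A_w$ with $G(A_w)\le a$. Lemma 3 with $\lambda=1$ gives $\Pr(Z>2\mathbb EZ+xa)\le e^{-x}$ for $x\ge0$. Moreover, $\mathbb EZ\le\mu_v$ and $G(X_v)\le Z+m^k\mathbf 1\{Y>a\}$. Therefore
$$\big(\mathbb EG(X_v)^s\big)^{1/s}\le2\mu_v+sa+m^ke^{-\log^2m}\lesssim m^{\varphi_i}. \tag{4}$$

Now order the children and condition on $w$ being the first with $A_w\ne\emptyset$. Then $A_w$ has the law of $X_w$ conditioned to be nonempty, and the later parts keep their unconditioned law. Bound the contribution of $A_w$ by the induction hypothesis and that of the later parts by (4). Averaging over $w$ proves (3). ∎

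### C.3. Changing the Exponent

**Lemma 6.** *Let $r,s$ be tame with $1/r\to\rho$ and $1/s\to\sigma$, and let $G$ have slope $\alpha$ at $r$. Along a subsequence there are $h\in\{0,\dots,k\}$ and a restriction of $G$ to leaves below one node of level $h$ which, as a set function on $[m]^{k-h}$, has slope $(\alpha_{h+1},\dots,\alpha_k)$ at $s$. If $h\ge1$, then $\rho\ge\alpha_1\ge\dots\ge\alpha_h$, and*
$$\alpha_h\ge\min(\rho,\sigma)\qquad\text{or}\qquad h<k\ \text{ and }\ \alpha_h\ge\alpha_{h+1}. \tag{5}$$

*Proof.* Normalize $G$ and apply Lemma 5. The restriction to $T$ still has slope $\alpha$ at $r$, so for small $b\in\mathcal B$,
$$\rho\psi_0(b)+\varphi_0(b)\le\rho\psi_0(0)+\varphi_0(0)+\langle\alpha,b\rangle. \tag{6}$$
Call $j\in\{0,\dots,k\}$ *critical* if it minimizes $S_j(0)$. By Lemma 5(b), $\varphi_j(0)=\varphi_0(0)$ for critical $j$. We take $b$ so small that $S_j(b)<S_l(b)$ whenever $j$ is critical and $l$ is not. Let $i$ be the largest critical index.

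*Levels up to $i$.* If $b$ is supported on $\{1,\dots,i\}$, then $\varphi_0(b)\ge\varphi_i(b)=\varphi_i(0)=\varphi_0(0)$. So (6) yields
$$\rho\big(\psi_0(b)-\psi_0(0)\big)\le\langle\alpha,b\rangle .$$
For $i\ge1$ we test this in three directions, with a small rational $\delta>0$.

* The choice $b=-\delta e_1$ lowers $\psi_0$ by at most $\delta$. Hence $\alpha_1\le\rho$.
* For $1\le j<i$, the choice $b=\delta(e_j-e_{j+1})$ raises $S_j$ and leaves the other sums unchanged. Hence $\alpha_j\ge\alpha_{j+1}$. If $j$ is not critical, neither $b$ nor $-b$ changes $\psi_0$, and so $\alpha_j=\alpha_{j+1}$.
* If $i$ is the only critical index, $b=\delta e_i$ raises $\psi_0$ by $\delta$. Hence $\alpha_i\ge\rho$.

*Levels below $i$.* If $b$ is supported on $\{i+1,\dots,k\}$, then $\psi_0(b)=\psi_0(0)$ and $\psi_i(b)=0$. So (6) yields
$$\varphi_i(b)\le\varphi_0(b)\le\varphi_i(0)+\sum_{j>i}\alpha_jb_j. \tag{7}$$
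By Lemma 5(c), the restriction to the leaves of $T$ below a node of level $i$ has slope $(\alpha_{i+1},\dots,\alpha_k)$ at $s$. If $i=0$ or $\alpha_i\ge\min(\rho,\sigma)$, we take $h=i$ and are done.

*The remaining case.* Let $i\ge1$ and $\alpha_i<\min(\rho,\sigma)$. By the third test there is another critical index. Let $h$ be the largest one smaller than $i$. The second test gives $\alpha_{h+1}=\dots=\alpha_i$, and also $\alpha_h\ge\alpha_{h+1}$ if $h\ge1$.

Let $b$ be supported on $\{h+1,\dots,k\}$, and put $\beta=b_{h+1}+\dots+b_i$. Then $\psi_h(b)=\min(0,\beta)$. We claim that
$$\sigma\psi_h(b)+\varphi_h(b)\le\varphi_h(0)+\langle\alpha,b\rangle. \tag{8}$$
If $\beta\ge0$, then $\psi_0(b)=\psi_0(0)$, and (8) follows from (6) and $\varphi_h\le\varphi_0$. If $\beta<0$, then $i$ minimizes $S_j(b)$, so $\varphi_h(b)=\varphi_i(b)$. This value depends only on $b_{i+1},\dots,b_k$ and is bounded by the right side of (7). Adding the inequality $\sigma\beta\le\alpha_i\beta$ gives (8) again. By Lemma 5(c), (8) is the required slope condition at level $h$. ∎

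Condition (5) matches Definition 2 in the following way.

**Lemma 7.** *Let $Q'\preceq(p_1,\dots,p_d)$, and let $Q$ be a nondecreasing word with letters at least $p_0$. Suppose that all letters of $Q$ are at most $\max(p_0,p_1)$, or that $Q'$ is nonempty and all letters of $Q$ are at most the first letter of $Q'$. Then $(Q,Q')\preceq(p_0,p_1,\dots,p_d)$.*

*Proof.* In the first case, $Q$ is the piece for $J_0=[p_0,\max(p_0,p_1)]$. In the second, let the first letter of $Q'$ lie in piece $j$, so that the earlier pieces are empty. Put each letter $x$ of $Q$ into the first piece $i\ge0$ with $x\le\max J_i$. Then $i\le j$. Also $x\ge p_i$, by assumption if $i=0$, and because $x>\max J_{i-1}\ge p_i$ otherwise. The assignment preserves order, and all pieces remain nondecreasing. ∎

### C.4. Following One Path

Write $1/\alpha$ for the word of reciprocals of $\alpha$, with $1/0=\infty$.

**Lemma 8.** *Let $G$ be nested set functions of depth at most $d$ whose largest exponent is $\lesssim1$. Suppose that $G$ has slope $\alpha$ at a tame $r$ with $1/r\to\rho$. Along a subsequence there are words of $G$ of one fixed length that converge to a word $\mathbf u$ with $1/\alpha\preceq(1/\rho,\mathbf u)$.*

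*Proof.* If $\alpha$ is empty, any convergent subsequence of words will do. Otherwise we use induction on $d$.

If $G$ is an atom for infinitely many $m$, then $H_r(G;b)/H_r(G;0)=m^{(b_1+\dots+b_k)/r}$ for these $m$. Testing $b$ and $-b$ shows that every $\alpha_i$ equals $\rho$. So the claim holds with the empty word $\mathbf u$.

Otherwise we may assume that the root exponent $s$ of $G$ is tame, with $1/s\to\sigma$. Lemma 6 gives a restriction with slope $\alpha'=(\alpha_{h+1},\dots,\alpha_k)$ at $s$. If $\alpha'$ is nonempty, Lemma 4 gives a child of its root with the same slope at $s$. In either case the induction hypothesis gives words of a child that converge to some $\mathbf u'$ with $1/\alpha'\preceq(1/\sigma,\mathbf u')$. By the inequalities in Lemma 6, Lemma 7 applies to $Q=(1/\alpha_1,\dots,1/\alpha_h)$ and $Q'=1/\alpha'$ with $p_0=1/\rho$. It yields $1/\alpha\preceq(1/\rho,1/\sigma,\mathbf u')$. ∎

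*Proof of Proposition 1.* Decrease $\tau$ so that $\tau\le\min(1,q_1,\dots,q_k)$. If no $c$ works, there are models with $D\lesssim1$ and $\Lambda\lesssim1$ along a sequence $m\to\infty$.

Replace each exponent $p$ of these models by $\min(p,\Lambda)$. This has an effect only when $\Lambda=2\log2N$. In that case it changes $g$ by a factor of at most $N^{d/\Lambda}\le e^{d/2}$. It changes the reciprocal exponents by at most $1/(2\log2N)$, which tends to zero because $N\ge n$. Hence all exponents are now $\lesssim1$, and every limit of words still lies in $\mathcal P$. Lemma 2 gives nested set functions with $G(A)\approx f_{\mathbf q,m}(\mathbf 1_A)^\tau$, uniformly in $A$.

Put $\alpha_i=\tau/q_i$ and fix $b\in\mathcal B$. By Chernoff's bound, outside an event of probability at most $2km^k\exp(-m^{1/4}/12)$, every node of each level $i-1$ has between $\frac12m^{1/2+b_i}$ and $\frac32m^{1/2+b_i}$ kept children. Then $f_{\mathbf q,m}(\mathbf 1_X)^\tau$ is within a constant factor of $m^{\sum_i\alpha_i(1/2+b_i)}$. On the exceptional event it is at most $m^k$, which contributes $o(1)$ to its $L_r$-norm for tame $r$. Thus
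$$H_r(G;b)\approx m^{\sum_i\alpha_i(1/2+b_i)},$$
and $G$ has slope $\alpha$ at every tame $r$.

Take for $r$ the root exponent of $G$, which is tame along a subsequence. Apply Lemma 4, and then Lemma 8 to the selected child. We obtain $\mathbf q/\tau\preceq(\mathbf p,2)/\tau$ for some $\mathbf p\in\mathcal P$. Multiplying all letters by $\tau$ contradicts the hypothesis. ∎

## Appendix D. Counting Descents

The argument iterates the comparison of rows and transversals of Kwapień and Schütt (1989), with independent choices in the rows as in Naor and Schechtman (2016). The first lemma is the spectral representation of the nested logistic extreme value laws (de Haan, 1984; Tawn, 1990).

**Lemma 9.** *Let $F$ be $L_p$-nested with exponents at least one and nondecreasing words. There is a random vector $\xi\ge0$ with $F(z)=\mathbb E\max_l\xi_lz_l$ for all $z\ge0$.*

*Proof.* We show by induction on the tree that, if the root exponent is $s$, then for each finite $r\in[1,s]$ there is $\xi$ with $F(z)^r=\mathbb E\max_l(\xi_lz_l)^r$. For a leaf, and for $s=\infty$, this is clear for every $r$.

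Let $s<\infty$. For $r=s$, choose one of the $J$ children uniformly and multiply its random vector by $J^{1/s}$. For $r<s$, take independent copies $\xi^{(i)}$ of the vector just constructed and the arrival times $\Gamma_i$ of an independent unit Poisson process. Put $\xi'_l=\sup_i\Gamma_i^{-1/s}\xi_l^{(i)}$. Then $\Pr(\max_l\xi'_lz_l\le t)=\exp(-F(z)^s/t^s)$. The $r$th moment of this law is a finite constant times $F(z)^r$, and we rescale. ∎

**Lemma 10.** *Let $G=\max_{l\le M}G_l$ with nested set functions $G_l$. Let $A$ be the union of independent random subsets $A_w$ of pairwise disjoint sets, and put $Y=\max_wG(A_w)$. For $0<\lambda\le1$,*
$$\mathbb EG(A)\le(1+\lambda)\max_l\mathbb EG_l(A)+2\big(1+\lambda^{-1}\log M\big)\mathbb EY .$$

*Proof.* We may assume $a=2\mathbb EY>0$, so that $\Pr(Y\le a)\ge\frac12$. The events that $A_w$ is the only part with a value above $a$ are disjoint. By independence,
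$$\sum_w\mathbb E\big[G(A_w)\mathbf 1\{G(A_w)>a\}\big]\le2\,\mathbb EY .$$
Let $Z_l$ be the value of $G_l$ on the union of the parts with $G(A_w)\le a$. Lemma 3 and $e^\lambda-1\le\lambda(1+\lambda)$ give
$$\mathbb E\max_lZ_l\le\frac a\lambda\log\sum_l\mathbb Ee^{\lambda Z_l/a}\le\frac a\lambda\log M+(1+\lambda)\max_l\mathbb EZ_l .$$
Adding the two bounds proves the lemma. ∎

*Proof of Proposition 2.* Call level $2j$ of the data tree *stage $j$*. A node of stage $j<k$ has an $m\times m$ array of successors in stage $j+1$, with one row for each child. Given a set $U$ of nodes of stage $j$, a *row step* selects one uniformly random row from each of their arrays. A *transversal step* selects one uniformly random entry from each row of each of their arrays. All choices are independent.

Let $X_0^U$ be the set of leaves reached from $U$ by row steps. For $j<i\le k$, define $X_i^U$ in the same way, except that the step into stage $i$ is transversal. Put $K=8k\log2N$.

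*Claim.* Let $G$ be a nested set function with at most $N^2$ atoms and at most $\ell$ descents in each word. For $j+\ell<k$ and every set $U$ of nodes of stage $j$,
$$\mathbb EG(X_0^U)\le K\Big(1+\frac1k\Big)^{\ell}\sum_{i=j+1}^{j+\ell+1}\mathbb EG(X_i^U). \tag{9}$$

We use induction on $\ell$. Cut each path of $G$ at its first descent, or just above its atom if it has none. By Lemma 9, $G$ is an average of functions $\max_{l\le M}G_l$ with $M\le N^2$, where each $G_l$ is an atom or has at most $\ell-1$ descents in each word. Since (9) is linear in $G$, we may assume that $G$ is one such maximum.

Let $V$ and $V'$ be the results of one row step and one transversal step from $U$. For any fixed set $R$ of successors of $U$,
$$\Pr(V\cap R\ne\emptyset)\le\min(1,|R|/m)\le2\big(1-e^{-|R|/m}\big)\le2\Pr(V'\cap R\ne\emptyset).$$
Draw $X_0^{\{w\}}$ for all successors $w$, independently of each other and of $V,V'$. Apply the last inequality to $R=\{w:G(X_0^{\{w\}})>t\}$ and integrate over $t$. This gives
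$$\mathbb E\max_{w\in V}G(X_0^{\{w\}})\le2\,\mathbb E\max_{w\in V'}G(X_0^{\{w\}})\le2\,\mathbb EG(X_{j+1}^U). \tag{10}$$

If $\ell=0$, all $G_l$ are atoms. The left side of (10) is then $\mathbb EG(X_0^U)$, and (9) follows.

If $\ell\ge1$, condition on $V$ and apply Lemma 10 with $\lambda=1/k$ to the parts $X_0^{\{w\}}$, $w\in V$. For fixed $V$, the induction hypothesis and $G_l\le G$ bound the first term of Lemma 10 by
$$K\Big(1+\frac1k\Big)^{\ell}\sum_{i=j+2}^{j+\ell+1}\mathbb EG(X_i^V).$$
Averaging over $V$ turns $X_i^V$ into $X_i^U$. By (10) and $4(1+k\log M)\le K$, the second term has mean at most $K\,\mathbb EG(X_{j+1}^U)$. This proves the claim.

Now let $G$ be the function of Lemma 2 with $\tau=1$, which has $Nn\le N^2$ atoms. Apply (9) with $\ell=k-1$ and with $U$ consisting of the root. On the indicator of $X_0^U$, the function $f_{\mathbf q,m}$ always equals $f_0=m^{\sum_i1/b_i}$. On that of $X_i^U$ it equals $f_0\,m^{1/a_i-1/b_i}\le f_0\,m^{-\gamma}$. So (2) and (9) give
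$$\frac{f_0}{\sqrt{2\log2N}}\le e\cdot8k\log(2N)\cdot k\cdot\sqrt2\,Df_0\,m^{-\gamma}.$$
Since $16e<44$, the proposition follows. ∎
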